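\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}

\title{Detection Limits of Boundary-free Kernel-smoothed Goodness-of-fit Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kolmogorov-Smirnov (KS) and Cram\'er-von Mises (CvM) tests detect every alternative whose distance from the null hypothesis is a large multiple of $n^{-1/2}$. We study the corresponding detection radius of the transformed kernel tests of Fauzi and Maesono, for nonrandom bandwidths and transformations that make the null bias $o(n^{-1/2})$. For the KS test the transformation is otherwise arbitrary and may change with $n$. For the CvM test it is fixed and satisfies a smoothness condition. Let $m_n$ be the bandwidth measured in null probability, and suppose that $\sqrt n\,m_n\to\infty$. For every fixed continuous symmetric probability kernel with finite variance, the radius is of larger order than $m_n^{1/2}n^{-1/4}$. We construct a kernel that attains this bound up to a logarithmic factor. For the Gaussian kernel the radius is asymptotic to $\kappa m_n/\sqrt{\log(nm_n^2)}$, where $\kappa=\pi$ for KS and $\kappa=\pi/\sqrt3$ for CvM. For the Epanechnikov kernel it is of order $m_n$.
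\end{abstract}

\section{Introduction}
A statistician who checks a distributional assumption rarely knows in which way it might fail. The Kolmogorov-Smirnov (KS) and Cram\'er-von Mises (CvM) tests suit this situation, because their power can be guaranteed from the size of the departure alone, whatever its shape. In this article we ask how much of this guarantee can be kept when the tests are smoothed.

Let $X_1,\dots,X_n$ be independent observations with a continuous distribution function $F_X$ on an open interval $\Omega\subseteq\mathbb R$, and let $F_n$ be their empirical distribution function. For testing $H_0:F_X=F$, consider the distances
\begin{gather}
d_{KS}(F_X,F)=\sup_{x\in\Omega}|F_X(x)-F(x)|,\qquad
d_{CvM}(F_X,F)=\left\{\int_\Omega[F_X(x)-F(x)]^2\,\mathrm dF(x)\right\}^{1/2}.
\end{gather}
With $d$ either one of them, the standard test rejects when $\sqrt n\,d(F_n,F)$ is large. Its power tends to one whenever $\sqrt n\,d(F_X,F)\to\infty$. Ermakov (2020) gives a detailed account of such uniform consistency.

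Nadaraya (1964) replaced $F_n$ by a kernel estimator. To prevent that estimator from placing mass outside $\Omega$, Fauzi and Maesono (2020) took an increasing bijection $g:\mathbb R\to\Omega$ and defined
\begin{gather}
\widetilde F_X(x)=\frac1n\sum_{i=1}^nW\left(\frac{g^{-1}(x)-g^{-1}(X_i)}{h}\right),\qquad x\in\Omega,
\end{gather}
where $W$ is the distribution function of a kernel $K$ and $h$ is a bandwidth. They showed that smoothing lowers the variance by a term of order $h/n$, and they proposed the statistics
\begin{gather}
\widetilde{KS}=d_{KS}(\widetilde F_X,F),\qquad \widetilde{CvM}=n\,d_{CvM}^2(\widetilde F_X,F).
\end{gather}
Their theorems state that these are equivalent to the standard statistics under $H_0$, with $h=o(n^{-1/4})$ assumed in the proof for $\widetilde{CvM}$. Their simulations show higher power against several fixed alternatives. It is natural to ask whether some choice of $K$ and $g$ makes the smoothed tests as good as the standard ones against all alternatives.

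Several earlier articles are related to this question. Yukich (1989) and Omelka \textit{et al}. (2009) proved limit theorems for smoothed empirical processes at a fixed distribution. Hjort and Walker (2001) identified $n^{-1/4}$ as the largest bandwidth order that keeps the kernel estimator inside the KS band. Zieli\'nski (2007), whose negative result is the closest to ours, observed that the kernel estimator does not converge uniformly over all continuous distributions. Separation rates of other kernel tests are known over smoothness classes of densities, see Li and Yuan (2019) and Hagrass and Sriperumbudur (2026). To our knowledge, the separation needed by the smoothed KS and CvM tests in their own distances has not been determined, even when $g$ is the identity.

Under the conditions of section 2, we show that the answer to the question is negative unless the bandwidth, measured in null probability, is $O(n^{-1/2})$. At the usual order $n^{-1/3}$, every kernel and transformation satisfying those conditions leaves alternatives at a distance of larger order than $n^{-5/12}$ against which the power tends to the significance level. The exponent $5/12$ is sharp. For the Gaussian kernel we find the largest undetected distance with its exact constant.

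Our upper bounds follow the smoothing method of Esseen (1945) and Ganelius (1971). The constants come from the one-sided Bohr inequality of H\"ormander (1954), which we use through Beurling's extremal function (Vaaler 1985). That inequality concerns the supremum norm. We obtain the sharp CvM constant by applying it to the autocorrelation of a weighted difference of distribution functions. To allow arbitrary transformations we use Wiener's lemma, as in the comparison method of Shapiro (1968).

Section 2 gives the conditions and measures the amount of smoothing. Section 3 contains the results on the tests, and section 4 applies them to particular kernels. All proofs are in the appendix.

\section{Effective bandwidth of the boundary-free estimator}
The null distribution function $F$ is fixed and continuous. We use the following conditions:
\begin{enumerate}
\item[\textbf{A1}.] the kernel $K$ is a continuous symmetric probability density that does not depend on $n$;
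\item[\textbf{A2}.] $K$ has a finite variance;
\item[\textbf{A3}.] the bandwidth $h>0$ and the increasing bijection $g:\mathbb R\to\Omega$ are nonrandom, and may depend on $n$ and $F$;
\item[\textbf{A4}.] under $H_0$, the bias $b_n=\sup_x|E[\widetilde F_X(x)]-F(x)|$ is $o(n^{-1/2})$;
\item[\textbf{A5}.] $g$ does not depend on $n$, $h=o(n^{-1/4})$, and under $H_0$ the variable $Y=g^{-1}(X_1)$ has a density $f_Y$ such that $\sqrt{f_Y}$ has a continuous, bounded and square integrable derivative.
\end{enumerate}
Conditions A1 and A2 are the kernel conditions of Fauzi and Maesono (2020). Condition A4 ensures that the standard tables are asymptotically valid. We need A5 only for the CvM test. It makes $f_Y$ and $f_Y'$ bounded, so it implies $b_n=O(h^2)$ and hence A4. The smoothness required in A5 holds for gamma, Weibull, log-normal and absolute-normal distributions with $g^{-1}=\log$, and for beta distributions with the probit or logit transformation.

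The number $h$ alone does not measure smoothing, since it can be absorbed into $g$. We therefore define the \emph{effective bandwidths}
\begin{gather}
m_n^{KS}=\sup_{y\in\mathbb R}\,[F(g(y+h))-F(g(y))],\qquad
m_n^{CvM}=h\left\{\int_{-\infty}^\infty f_Y^3(y)\,\mathrm dy\right\}^{1/2}.
\end{gather}
The first is the largest null probability of a window of width $h$. Under A5 it is asymptotic to $h\sup f_Y$, while the second is the root mean square of $hf_Y(Y)$.

The effective bandwidth also determines the gain from smoothing. Under $H_0$, put
\begin{gather}
\Delta_n=n\sup_{x\in\Omega}\left\{Var[F_n(x)]-Var[\widetilde F_X(x)]\right\},\qquad r_1=\int_{-\infty}^\infty vK(v)W(v)\,\mathrm dv>0.
\end{gather}

\begin{theorem}\label{thm:var}
Under A1--A4, we have $m_n^{KS}=o(n^{-1/4})$ and $\Delta_n=2r_1m_n^{KS}+O(b_n)$.
\end{theorem}

This is a uniform counterpart of the variance formula of Fauzi and Maesono (2020). It does not require $F$ or $g$ to be differentiable.

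\section{Detection radii of the kernel-smoothed KS and CvM tests}
We treat both tests together, using the following notation.
\begin{center}
\begin{tabular}{llllll}
\toprule
Test&Standing conditions&$d$&$m_n$&$\kappa$&$\kappa_0$\\
\midrule
KS&A1--A4&$d_{KS}$&$m_n^{KS}$&$\pi$&$1$\\
CvM&A1--A5&$d_{CvM}$&$m_n^{CvM}$&$\pi/\sqrt3$&$1/\sqrt2$\\
\bottomrule
\end{tabular}
\end{center}
Fix $0<\alpha<\beta<1$. The smoothed test rejects when $\sqrt n\,d(\widetilde F_X,F)>c_n$, where $c_n$ is any sequence converging to the asymptotic level $\alpha$ critical value $c$ of the standard test. This covers both the standard tables and exact calibration under $H_0$. The \emph{detection radius} is
\begin{gather}
\rho_n=\sup\{d(F_X,F):F_X\text{ is continuous on }\Omega,\ P_{F_X}(\text{the test rejects})\le\beta\}.
\end{gather}
For the standard tests this quantity is of order $n^{-1/2}$. We write
\begin{gather*}
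N_n=\sqrt n\,m_n,\qquad \varphi(t)=\int_{-\infty}^\infty\cos(tv)K(v)\,\mathrm dv.
\end{gather*}
The symbol $\sim$ means that a ratio tends to one, and $\asymp$ that it stays between two positive constants.

Our first result is a lower bound for all kernels.

\begin{theorem}\label{thm:all}
Under the standing conditions, $\rho_n=O(m_n+n^{-1/2})$. If $N_n\to\infty$, there are alternatives $F_{X,n}$ with
\begin{gather}
\frac{d(F_{X,n},F)}{m_n^{1/2}n^{-1/4}}\to\infty
\end{gather}
against which the power of the smoothed test tends to $\alpha$ and that of the standard test tends to $1$. In particular $\rho_n/(m_n^{1/2}n^{-1/4})\to\infty$ in this case. Consequently, $\rho_n=O(n^{-1/2})$ if and only if $m_n=O(n^{-1/2})$.
\end{theorem}

The next theorem gives the order of the radius when $\varphi$ decays polynomially. It shows that the lower bound is attained up to a logarithmic factor.

\begin{theorem}\label{thm:poly}
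Assume the standing conditions and $N_n\to\infty$. Suppose that $\varphi>0$ and that $t\varphi'(t)/\varphi(t)\to-s$ as $t\to\infty$, where $1\le s<\infty$. If $\tau_n>0$ solves $N_n\varphi(\tau_n)=\tau_n$, then $\rho_n\asymp m_n/\tau_n$. In particular, for each $\gamma>1$ the function
\begin{gather}\label{eq:kgamma}
\varphi(t)=\gamma\int_0^1u^{\gamma-1}(1+t^2)^{-(1+u)/2}\,\mathrm du
\end{gather}
defines a kernel $K_\gamma$ satisfying A1 and A2, for which $\rho_n\asymp m_n^{1/2}n^{-1/4}(\log N_n)^{\gamma/2}$.
\end{theorem}

When $\varphi$ decays exponentially, the radius has an exact constant, which does not depend on $\alpha$ or $\beta$.

\begin{theorem}\label{thm:exact}
Assume the standing conditions and $N_n\to\infty$. Suppose that $\varphi>0$ and that, for some positive constants $c_0,s,C$, we have $-\log\varphi(t)\sim c_0t^s$ as $t\to\infty$ and $|\varphi'(t)|\le C(1+|t|)^s\varphi(t)$ for all $t$. Then
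\begin{gather}
\rho_n\sim\kappa\,m_n\left(\frac{c_0}{\log N_n}\right)^{1/s}.
\end{gather}
In particular, for the standard Gaussian kernel,
\begin{gather}\label{eq:gauss}
\rho_n^{KS}\sim\frac{\pi\,m_n^{KS}}{\sqrt{\log\{n(m_n^{KS})^2\}}},\qquad
\rho_n^{CvM}\sim\pi h\left\{\frac{\int f_Y^3}{3\log(nh^2)}\right\}^{1/2}.
\end{gather}
\end{theorem}

\begin{remark}
The Gaussian kernel has $2r_1=\pi^{-1/2}$. So if A3 and A4 hold and $\sqrt n\,\Delta_n\to\infty$, Theorems \ref{thm:var} and \ref{thm:exact} give
\begin{gather}
\rho_n^{KS}\sim\frac{\pi^{3/2}\Delta_n}{\sqrt{\log(n\Delta_n^2)}}.
\end{gather}
This relation does not involve $g$ or $F$. Among transformations satisfying A4 with a given variance gain $\Delta_n$, none improves even the leading constant of the radius, although $g$ may be designed for the given $F$ and $n$.
\end{remark}

Finally we consider kernels whose characteristic function has a zero.

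\begin{theorem}\label{thm:zero}
Assume the standing conditions and $N_n\to\infty$. Suppose that $\varphi$ has a positive zero, and let $\tau_0$ be the smallest one. Then
\begin{gather}
\frac{\kappa_0}{\tau_0}\le\liminf_{n\to\infty}\frac{\rho_n}{m_n}\le\limsup_{n\to\infty}\frac{\rho_n}{m_n}\le\frac{\kappa}{\tau_0}.
\end{gather}
If $\varphi(l\tau_0)=0$ for every integer $l\ge1$, then $\rho_n\sim\kappa m_n/\tau_0$.
\end{theorem}

\begin{remark}
The alternatives in our lower bounds oscillate more and more quickly as $n$ grows. Under A5 their likelihood ratios with respect to $F$ are bounded. Some roughness is necessary: if A5 holds and the transformed alternatives have densities with a common Lipschitz constant, smoothing changes their distribution functions by $o(n^{-1/2})$, and the rate $n^{-1/2}$ is kept. Our results are therefore compatible with the simulations of Fauzi and Maesono (2020).
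\end{remark}

\begin{remark}\label{rem:random}
For the Gaussian kernel, the lower bounds in \eqref{eq:gauss} also hold for every data-driven bandwidth with values in $[h,Ch]$, where $C$ is fixed. This is shown at the end of the proof of Theorem \ref{thm:exact}. We make no claim about selectors with an unrestricted range, such as unrestricted cross-validation.
\end{remark}

\section{Examples}
\subsection{comparison of kernels}
Table \ref{tab:rates} lists the radii when $m_n\asymp n^{-1/3}$, the order that balances squared bias against variance gain for a fixed smooth transformation. The Laplace kernel has $\varphi(t)=(1+t^2)^{-1}$, and the logistic kernel has $\varphi(t)=\pi t/\sinh(\pi t)$. The Epanechnikov kernel $\frac34(1-v^2)_+$ has $\tau_0=4.493\ldots$, the first positive root of $\tan t=t$. The triangular kernel $(1-|v|)_+$ satisfies the last condition of Theorem \ref{thm:zero} with $\tau_0=2\pi$, so its radius is asymptotic to $m_n/2$ for KS and to $m_n/\sqrt{12}$ for CvM.

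\begin{table}[ht]
\centering
\caption{Order of the detection radius of either test when $m_n\asymp n^{-1/3}$}\label{tab:rates}
\begin{tabular}{lll}
\toprule
Kernel&Order of $\rho_n$&Theorem\\
\midrule
none (standard test)&$n^{-1/2}$&\\
any kernel satisfying A1, A2&larger than $n^{-5/12}$&\ref{thm:all}\\
$K_\gamma$, $\gamma>1$&$n^{-5/12}(\log n)^{\gamma/2}$&\ref{thm:poly}\\
Laplace&$n^{-7/18}$&\ref{thm:poly}\\
logistic&$n^{-1/3}(\log n)^{-1}$&\ref{thm:exact}\\
Gaussian&$n^{-1/3}(\log n)^{-1/2}$&\ref{thm:exact}\\
Epanechnikov, triangular&$n^{-1/3}$&\ref{thm:zero}\\
\bottomrule
\end{tabular}
\end{table}

For instance, consider testing $U(0,1)$ with the probit transformation, the Gaussian kernel and $h=n^{-1/3}$. Then $f_Y$ is standard normal, and \eqref{eq:gauss} becomes
\begin{gather*}
\rho_n^{KS}\sim\left(\frac{3\pi}{2\log n}\right)^{1/2}n^{-1/3},\qquad
\rho_n^{CvM}\sim\left(\frac{\pi}{2\sqrt3\,\log n}\right)^{1/2}n^{-1/3}.
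\end{gather*}

\subsection{a kernel with an atom}
The lower bound fails if A1 is relaxed to allow an atom at zero. Fix $1/2<\lambda<1$, assume A1--A4 for $\widetilde F_X$, and base the KS test on $\lambda F_n+(1-\lambda)\widetilde F_X$. Smoothing does not increase the supremum norm, so the mean of this estimator is at distance at least $(2\lambda-1)d_{KS}(F_X,F)-b_n$ from $F$. Its deviation from its mean is at most $d_{KS}(F_n,F_X)$. The detection radius is therefore $O(n^{-1/2})$. By convexity of the variance, the estimator keeps a variance gain of at least $(1-\lambda)\Delta_n$.

\section{Conclusion}
Under our conditions, the boundary-free kernel-smoothed tests keep the detection rate of the standard tests only when the effective bandwidth is $O(n^{-1/2})$. For larger effective bandwidths, the best radius available from a fixed continuous kernel is $m_n^{1/2}n^{-1/4}$, up to a logarithmic factor. We obtained exact constants for the Gaussian, logistic and triangular kernels, and for these the transformation enters only through $m_n$. For the Epanechnikov kernel we found the order and bounds on the constant, but not the constant itself. All of these results are asymptotic.

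\section*{Bibliography}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Ermakov, M. 2020. On uniform consistency of nonparametric tests II. arXiv:2004.07039

Esseen, C.-G. 1945. Fourier analysis of distribution functions. A mathematical study of the Laplace-Gaussian law. \textit{Acta Mathematica} 77: 1--125

Fauzi, R. R., and Y. Maesono. 2020. Boundary-free kernel-smoothed goodness-of-fit tests for data on general interval. arXiv:2005.13794

Ganelius, T. H. 1971. \textit{Tauberian Remainder Theorems}. Lecture Notes in Mathematics 232. Berlin: Springer

Hagrass, O., and B. K. Sriperumbudur. 2026. Regularization vs. convolution in kernel-based hypothesis testing. arXiv:2611.06778

Hjort, N. L., and S. G. Walker. 2001. A note on kernel density estimators with optimal bandwidths. \textit{Statistics and Probability Letters} 54: 153--159. arXiv:2604.14181

H\"ormander, L. 1954. A new proof and a generalization of an inequality of Bohr. \textit{Mathematica Scandinavica} 2: 33--45

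Li, T., and M. Yuan. 2019. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. arXiv:1909.03302

Nadaraya, E. A. 1964. Some new estimates for distribution functions. \textit{Theory of Probability and Its Applications} 9: 497--500

Omelka, M., I. Gijbels, and N. Veraverbeke. 2009. Improved kernel estimation of copulas: weak convergence and goodness-of-fit testing. \textit{Annals of Statistics} 37: 3023--3058

Shapiro, H. S. 1968. A Tauberian theorem related to approximation theory. \textit{Acta Mathematica} 120: 279--292

Vaaler, J. D. 1985. Some extremal functions in Fourier analysis. \textit{Bulletin of the American Mathematical Society} 12: 183--216

Yukich, J. E. 1989. A note on limit theorems for perturbed empirical processes. \textit{Stochastic Processes and their Applications} 33: 163--173

Zieli\'nski, R. 2007. Kernel estimators and the Dvoretzky-Kiefer-Wolfowitz inequality. \textit{Applicationes Mathematicae} 34: 401--404

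\endgroup

\appendix
\section*{Appendix}
We work with $Z_i=g^{-1}(X_i)/h$. Their distribution function is $H(y)=F(g(hy))$ under $H_0$, and $G(y)=F_X(g(hy))$ in general. Since $g$ is a homeomorphism, every continuous distribution function $G$ on $\mathbb R$ arises in this way. If $\mathbb G_n$ is the empirical distribution function of the $Z_i$, then
\begin{gather*}
\widetilde F_X(g(hy))=(\mathbb G_n*K)(y),\qquad b_n=\|H*K-H\|_\infty,\qquad m_n^{KS}=\sup_y\,[H(y+1)-H(y)].
\end{gather*}
Both distances are unchanged by this substitution. The norms $\|\cdot\|_r$ refer to Lebesgue measure, and $\widehat u(t)=\int e^{-ity}u(y)\,\mathrm dy$. We usually omit the index $n$ from $G,H,m,N$ and $\tau$. All arguments are also valid along subsequences.

\subsection*{proof of theorem \ref{thm:var}}
Let $J(y)=\frac12e^{-|y|}$, $\bar H=H*J$ and $p=\bar H'$. Since $J''=J-\delta$, where $\delta$ is the unit mass at zero, we have $p'=\bar H-H$.

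Put $Q(y)=\int_{|y|}^\infty(v-|y|)K(v)\,\mathrm dv$. By A2 this function is integrable, and $Q''=K-\delta$. Hence $\widehat Q(t)=(1-\varphi(t))/t^2>0$ for $t\ne0$, and also $\widehat Q(0)>0$. The function $1-\varphi+\widehat Q$ is thus positive and tends to $1$ at infinity. By Wiener's lemma, $\delta-K+Q$ has a convolution inverse $\nu$, a finite signed measure that depends only on $K$. Taking Fourier transforms shows that $(\delta-J)*(\delta-K+Q)=\delta-K$. Therefore $H-\bar H=\nu*(H-H*K)$, and
\begin{gather*}
\|p'\|_\infty=\|\bar H-H\|_\infty=O(b_n).
\end{gather*}
It follows that $H(y+1)-H(y)=p(y)+O(b_n)$ uniformly in $y$, so $m_n^{KS}=\|p\|_\infty+O(b_n)$. A Lipschitz probability density satisfies $\|p\|_\infty^2\le\|p'\|_\infty$, which gives $m_n^{KS}=o(n^{-1/4})$.

Under $H_0$ we have $E[W(y-Z_1)]=H(y)+O(b_n)$. Replacing $H$ by $\bar H$ and using Taylor's formula, we also get, uniformly in $y$,
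\begin{gather*}
E[W^2(y-Z_1)]=2\int H(y-v)W(v)K(v)\,\mathrm dv=H(y)-2r_1p(y)+O(b_n).
\end{gather*}
Thus $Var[W(y-Z_1)]=H(y)[1-H(y)]-2r_1p(y)+O(b_n)$, and the formula for $\Delta_n$ follows. \hfill$\square$

\subsection*{auxiliary lemmas}
If A5 is not assumed, we keep $\bar H$ and $p$ as above. Under A5 we take instead $\bar H=H$ and $p(y)=hf_Y(hy)$. In both cases $p=\bar H'$ is a continuously differentiable density, and
\begin{gather}\label{eq:reg}
\|\bar H-H\|_\infty+\|\bar H*K-H\|_\infty+\|p'\|_\infty=o(n^{-1/2}),\qquad
\|p\|_\infty=m_n^{KS}+o(n^{-1/2})\to0.
\end{gather}
The first lemma reduces statements about power to statements about $G*K$.

\begin{lemma}\label{lem:power}
Assume the standing conditions, and let $G$ run through a sequence of continuous distribution functions.
\begin{enumerate}
\item[(i)] If the power at $G$ is at most $\beta$, then $d(G*K,H)=O(n^{-1/2})$.
\item[(ii)] Suppose that $\|G-H\|_\infty\to0$, and put $\varepsilon=\limsup\sqrt n\,\|G*K-H\|_\infty$. If $\varepsilon=0$, the power tends to $\alpha$. There is $\varepsilon_0>0$, depending only on $\alpha$ and $\beta$, such that the power is eventually below $\beta$ if $\varepsilon\le\varepsilon_0$.
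\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} Let $U_n$ be the uniform empirical process of the variables $G(Z_i)$. Then
\begin{gather}\label{eq:process}
\sqrt n\,(\mathbb G_n*K-G*K)(y)=\int U_n(G(y-v))K(v)\,\mathrm dv,
\end{gather}
which is bounded by $\|U_n\|_\infty$ in absolute value. Choose $x$ such that $P(\|U_n\|_\infty\le x)>\beta$ for all $n$. If $\sqrt n\,d(G*K,H)>c_n+x$, the test rejects on this event. This proves (i).

For (ii), let $\omega_n$ be the modulus of continuity of $U_n$. For every $A>0$, the right side of \eqref{eq:process} differs from $U_n(H(y))$ by at most
\begin{gather*}
\omega_n\left(\|G-H\|_\infty+(A+1)m_n^{KS}\right)+2\|U_n\|_\infty\int_{|v|>A}K(v)\,\mathrm dv.
\end{gather*}
By tightness and asymptotic equicontinuity of $U_n$, the difference is $o_p(1)$ uniformly in $y$. So $\sqrt n\,d(\mathbb G_n*K,H)$ is within $\varepsilon+o_p(1)$ of the supremum norm, respectively the $L^2[0,1]$ norm, of $U_n$. That norm converges in distribution to a variable $T$ with a continuous distribution function and $P(T>c)=\alpha$. It remains to choose $\varepsilon_0$ with $P(T\ge c-\varepsilon_0)<\beta$. \hfill$\square$

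\medskip
The next lemma constructs the alternatives. For a $2\pi$-periodic function $w$, let $|w|_d$ be its supremum norm in the KS case and its root mean square in the CvM case.

\begin{lemma}\label{lem:alt}
Assume the standing conditions and $N\to\infty$, and let $\tau=\tau_n>0$ be bounded away from zero. Let $w(x)=\sum_{l=1}^Lw_l\sin(lx)$ be fixed, with $w'\ge-1$. For large $n$ there are continuous distribution functions $G$ such that $\|G-H\|_\infty\to0$ and
\begin{gather}
d(G,H)=(|w|_d+o(1))\frac m\tau+o(n^{-1/2}),\label{eq:far}\\
\sqrt n\,\|G*K-H\|_\infty\le C\frac N\tau\sum_{l=1}^L|w_l\,\varphi(l\tau)|+o(1),\label{eq:near}
\end{gather}
where $C$ does not depend on $w$.
\end{lemma}

\noindent\textit{Proof.} Put $a=(p-n^{-1/2})_+$ and
\begin{gather*}
G(y)=\bar H(y)+\tau^{-1}a(y)w(\tau y).
\end{gather*}
The function $a$ has compact support, because $p$ vanishes at infinity. By \eqref{eq:reg} its Lipschitz constant is $o(n^{-1/2})$. Almost everywhere on $\{a=0\}$ we have $G'=p$. On $\{a>0\}$,
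\begin{gather*}
G'(y)=p(y)+a(y)w'(\tau y)+\tau^{-1}a'(y)w(\tau y)\ge n^{-1/2}-o(n^{-1/2})>0.
\end{gather*}
So $G$ is a distribution function, and $G'\le(1+\|w'\|_\infty+o(1))p$. Also $\|a\|_\infty\le\|p\|_\infty\le Cm\to0$, so $\|G-H\|_\infty\to0$.

Replacing $a(y-v)$ by $a(y)$ in the convolution gives, uniformly in $y$,
\begin{gather*}
((G-\bar H)*K)(y)=\frac{a(y)}\tau\sum_{l=1}^Lw_l\,\varphi(l\tau)\sin(l\tau y)+o(n^{-1/2}).
\end{gather*}
Together with \eqref{eq:reg}, this proves \eqref{eq:near}.

In the KS case, $a=(1+o(1))m$ throughout an interval of length $2\pi/\tau$ around a maximum point of $p$. This proves \eqref{eq:far}. In the CvM case,
\begin{gather*}
\tau^2d^2(G,H)=\int a^2(y)p(y)w^2(\tau y)\,\mathrm dy,\qquad
\int a^2p=h^2\int\left(f_Y-\frac1{\sqrt n\,h}\right)_+^2f_Y\sim m^2.
\end{gather*}
The function $w^2$ is $|w|_d^2$ plus finitely many nonconstant cosine terms. After an integration by parts, each of them contributes at most a constant times $\|(a^2p)'\|_1\le3\|p'\|_\infty\|p\|_\infty=O(h^3)=o(m^2)$. This proves \eqref{eq:far}. \hfill$\square$

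\medskip
For the upper bounds, fix $0<\eta<1$ and an even real Schwartz function $V$ whose transform $\widehat V$ equals $1$ on $[-1,1]$ and vanishes outside $[-1-\eta,1+\eta]$. Write $V_\tau(y)=\tau V(\tau y)$. The following lemma is the one-sided Bohr inequality with a remainder term. We include a proof for completeness.

\begin{lemma}\label{lem:bohr}
Let $u$ be real, bounded and continuous, and let $j\in\{1,2\}$. Suppose that $u^{(j)}\le M$ in the sense of distributions. Then, for every $\tau>0$,
\begin{gather*}
\sup u\le B_jM\tau^{-j}+C\|u*V_\tau\|_\infty,\qquad B_1=\pi,\quad B_2=\pi^2/3,
\end{gather*}
where $C$ depends only on $V$.
\end{lemma}

\noindent\textit{Proof.} By dilation we may take $\tau=2\pi$, so the required coefficients of $M$ are $1/2$ and $1/12$. Let $S(x)=\pi^{-2}\sin^2(\pi x)$. The odd part of Beurling's function,
\begin{gather*}
B(x)=S(x)\left\{\sum_{l\ge1}\frac1{(x-l)^2}-\sum_{l\ge1}\frac1{(x+l)^2}+\frac2x\right\},
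\end{gather*}
is entire of exponential type at most $2\pi$ (Vaaler 1985). Since $S(x)\sum_{l\in\mathbb Z}(x-l)^{-2}=1$, for $x>0$ we have
\begin{gather*}
1-B(x)=S(x)\left\{\frac1{x^2}+2\sum_{l\ge1}\frac1{(x+l)^2}-\frac2x\right\}.
\end{gather*}
The expression in braces is twice the error of the trapezoidal rule for $\int_x^\infty t^{-2}\,\mathrm dt$. It is nonnegative by convexity, at most $x^{-2}$ by monotonicity, and $O(x^{-3})$ as $x\to\infty$. Hence
\begin{gather*}
D_1(x)=\tfrac12\{\operatorname{sgn}x-B(x)+S(x)x^{-2}\},\qquad D_2(x)=\tfrac12x\{\operatorname{sgn}x-B(x)\}
\end{gather*}
are nonnegative, bounded, and $O(x^{-2})$ at infinity.

The distribution $\delta-D_j^{(j)}$ is the $j$th derivative of an entire function of type at most $2\pi$ with at most linear growth on $\mathbb R$. By the Paley-Wiener-Schwartz theorem and the continuity of $\widehat D_j$,
\begin{gather}\label{eq:pw}
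(it)^j\widehat D_j(t)=1\qquad\text{for }|t|\ge2\pi.
\end{gather}
We have $\int D_1=\frac12\int S(x)x^{-2}\,\mathrm dx=1/2$. The function $D_2$ is continuous and vanishes at the integers. So Poisson summation and \eqref{eq:pw} give $\int D_2=\sum_{l\ne0}(2\pi l)^{-2}=1/12$.

Put $A_j=V_{2\pi}-D_j*V_{2\pi}^{(j)}\in L^1$, and let $\theta$ be a smooth probability density with compact support. Taking Fourier transforms and using \eqref{eq:pw}, we see that $\theta=D_j*\theta^{(j)}+A_j*V_{2\pi}*\theta$. Convolution with $u$ yields
\begin{gather*}
u*\theta\le M\int D_j+\|A_j\|_1\|u*V_{2\pi}\|_\infty.
\end{gather*}
Now let $\theta$ concentrate at zero. \hfill$\square$

\medskip
Call $\tau>0$ \emph{admissible} if $\varphi>0$ on $[0,(1+\eta)\tau]$. All small $\tau$ are admissible. For admissible $\tau$, define $L_\tau$ by $\widehat L_\tau(t)=\widehat V(t/\tau)/\varphi(t)$ for $|t|\le(1+\eta)\tau$ and $\widehat L_\tau(t)=0$ otherwise, and put $\Lambda(\tau)=\|L_\tau\|_1$. Then $V_\tau=L_\tau*K$ and $\Lambda(\tau)\ge\widehat L_\tau(0)=1$. By A2, $\varphi$ is continuously differentiable. We apply the inequality $\|u\|_1\le C(\|\widehat u\|_2+\|\widehat u{}'\|_2)$ to $u(y)=\tau^{-1}L_\tau(y/\tau)$ and obtain
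\begin{gather}\label{eq:Lambda}
\Lambda^2(\tau)\le C_\eta\int_0^{(1+\eta)\tau}\left\{\frac1\tau+\tau\left(\frac{\varphi'(t)}{\varphi(t)}\right)^2\right\}\frac{\mathrm dt}{\varphi^2(t)}.
\end{gather}

\begin{lemma}\label{lem:upper}
Under the standing conditions, if $\tau=\tau_n$ is admissible and bounded away from zero, then
\begin{gather*}
\rho_n\le(\kappa+o(1))\frac m\tau+O\left(\Lambda(\tau)n^{-1/2}\right).
\end{gather*}
\end{lemma}

\noindent\textit{Proof.} By Lemma \ref{lem:power}(ii) with $G=H$, the set defining $\rho_n$ is nonempty for large $n$. Choose $G$ with power at most $\beta$ and $d(G,H)\ge\rho_n-1/n$. By Lemma \ref{lem:power}(i), $d(G*K,H)=O(n^{-1/2})$.

Put $\psi=G-\bar H$. Since $G$ is nondecreasing, both $y\mapsto-\psi(y)$ and $y\mapsto\psi(-y)$ have derivative at most $\|p\|_\infty$. Lemma \ref{lem:bohr} with $j=1$ gives
\begin{gather}\label{eq:sup}
\|\psi\|_\infty\le\frac{\pi\|p\|_\infty}\tau+C\Lambda(\tau)\|\psi*K\|_\infty.
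\end{gather}
In view of \eqref{eq:reg}, this proves the KS case.

In the CvM case we have $\bar H=H$. By A5, the function $\chi=\sqrt p$ satisfies
\begin{gather}\label{eq:chi}
\|\chi\|_2=1,\quad\|\chi^3\|_2=m\asymp h,\quad\|\chi\|_\infty=O(h^{1/2}),\quad\|\chi'\|_\infty=O(h^{3/2}),\quad\|\chi'\|_2=O(h).
\end{gather}
Put $v=\chi\psi$, so that $\|v\|_2=d(G,H)$. We will apply Lemma \ref{lem:bohr} with $j=2$ to the bounded continuous function
\begin{gather*}
R(x)=\int v(y+x)v(y)\,\mathrm dy=(v*\check v)(x),
\end{gather*}
where the check denotes reflection about zero.

\textit{Step 1: a preliminary bound.} Every distribution function $G_1$ satisfies
\begin{gather*}
\int(G_1-H)^2\,\mathrm dH\ge\tfrac13\|G_1-H\|_\infty^3.
\end{gather*}
Indeed, if $G_1(y_0)-H(y_0)=r>0$, then $H(y_0)+r\le1$ and $G_1(y)-H(y)\ge r-[H(y)-H(y_0)]$ for $y\ge y_0$. So the integral is at least $r^3/3$. A negative difference is treated symmetrically. Taking $G_1=G*K$, we get $\|\psi*K\|_\infty=O(n^{-1/3})$. Now \eqref{eq:sup}, with a small fixed number in place of $\tau$, gives
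\begin{gather*}
\|\psi\|_\infty=O(h+n^{-1/3})=o(n^{-1/4}).
\end{gather*}

\textit{Step 2: the low frequencies of $R$.} We have
\begin{gather*}
(v*K)(y)-\chi(y)(\psi*K)(y)=\int[\chi(y-x)-\chi(y)]\psi(y-x)K(x)\,\mathrm dx.
\end{gather*}
By Minkowski's inequality, the $L^2$ norm of the right side is at most $\|\psi\|_\infty\|\chi'\|_2\int|x|K(x)\,\mathrm dx$. This is $o(n^{-1/2})$ by Step 1 and \eqref{eq:chi}. Also $\|\chi(\psi*K)\|_2\le d(G*K,H)+b_n$. Thus $\|v*K\|_2=O(n^{-1/2})$, and
\begin{gather}\label{eq:low}
\|R*V_\tau\|_\infty\le\|v*V_\tau\|_2\|v\|_2\le C\Lambda(\tau)n^{-1/2}\|v\|_2.
\end{gather}

\textit{Step 3: the second derivative of $R$.} In the sense of distributions $v'=\mu-q$, where $\mu=\chi\,\mathrm dG$ is a finite positive measure and $q=\chi^3-\chi'\psi\in L^2\cap L^\infty$. The Fourier transform of $R''$ is $-|\widehat\mu-\widehat q|^2$. Since $\mu*\check\mu$ is a positive measure,
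\begin{gather}\label{eq:second}
R''=-\mu*\check\mu+q*\check\mu+\mu*\check q-q*\check q\le q*\check\mu+\mu*\check q-q*\check q.
\end{gather}
Let $q_0=\chi^3$ and $R_0=q_0*\check q_0$. Then $R_0$ is even and $R_0\le m^2$. We claim that each of the three convolutions on the right of \eqref{eq:second} equals $R_0+O(h^2\|\psi\|_\infty)$ uniformly.

For $q*\check q$ this follows from $\|q_0\|_2=O(h)$ and $\|q-q_0\|_2=O(h\|\psi\|_\infty)$. Next,
\begin{gather*}
(q*\check\mu)(x)-R_0(x)=-\int(\chi'\psi)(y+x)\chi(y)\,\mathrm dG(y)+\int q_0(y+x)\chi(y)\,\mathrm d\psi(y).
\end{gather*}
The first integral is at most $\|\chi'\|_\infty\|\chi\|_\infty\|\psi\|_\infty$ in absolute value. After an integration by parts, the second is at most $\|\psi\|_\infty(\|q_0'\|_2\|\chi\|_2+\|q_0\|_2\|\chi'\|_2)$ in absolute value. Since $q_0'=3\chi^2\chi'$, both bounds are $O(h^2\|\psi\|_\infty)$ by \eqref{eq:chi}. Finally, $\mu*\check q$ is the reflection of $q*\check\mu$. This proves the claim, and so $R''\le(1+o(1))m^2$.

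Lemma \ref{lem:bohr} and \eqref{eq:low} now give
\begin{gather*}
\|v\|_2^2=R(0)\le(1+o(1))\frac{\pi^2m^2}{3\tau^2}+C\Lambda(\tau)n^{-1/2}\|v\|_2.
\end{gather*}
For nonnegative numbers, $x^2\le y^2+zx$ implies $x\le y+z$. This proves the CvM case. \hfill$\square$

\subsection*{proof of theorem \ref{thm:all}}
The upper bound is Lemma \ref{lem:upper} with a small fixed $\tau$.

Suppose that $N\to\infty$. We claim that there are numbers $\tau=\tau_n$, bounded away from zero, with
\begin{gather}\label{eq:tau}
\tau=o(\sqrt N),\qquad N\varphi(\tau)/\tau\to0.
\end{gather}
If $\varphi$ has a positive zero, take $\tau$ equal to it. Otherwise $\varphi>0$. Since $K$ is integrable and continuous at zero, $\int\varphi(t)e^{-\sigma^2t^2/2}\,\mathrm dt\to2\pi K(0)$ as $\sigma\to0$. By monotone convergence $\varphi$ is integrable. Put
\begin{gather*}
\epsilon_n=\max\left\{N^{-1/4},\left(\int_{N^{1/4}}^\infty\varphi(t)\,\mathrm dt\right)^{1/4}\right\}\to0,\qquad x_n=\epsilon_n\sqrt N\ge N^{1/4}.
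\end{gather*}
The integral of $\varphi$ over $[x_n,2x_n]$ is at most $\epsilon_n^4$, so some $\tau$ in this interval has $\varphi(\tau)\le\epsilon_n^4/x_n$. Then $N\varphi(\tau)/\tau\le\epsilon_n^2$, which proves \eqref{eq:tau}.

Apply Lemma \ref{lem:alt} with this $\tau$ and $w=\sin$. By \eqref{eq:near} and Lemma \ref{lem:power}(ii), the power of the smoothed test tends to $\alpha$. By \eqref{eq:far},
\begin{gather*}
\frac{d(G,H)}{m^{1/2}n^{-1/4}}=\frac{\sqrt n\,d(G,H)}{\sqrt N}=(\kappa_0+o(1))\frac{\sqrt N}\tau+o(1)\to\infty.
\end{gather*}
In particular $\sqrt n\,d(G,H)\to\infty$, so the power of the standard test tends to $1$. If $N$ is merely unbounded, the same argument along a subsequence shows that $\sqrt n\,\rho_n$ is unbounded. Together with the upper bound, this gives the last assertion. \hfill$\square$

\subsection*{proof of theorem \ref{thm:poly}}
Since $\varphi$ is positive and continuous and $N\to\infty$, we have $\tau=\tau_n\to\infty$. By the definition of $\tau$,
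\begin{gather*}
m/\tau=n^{-1/2}/\varphi(\tau)\ge n^{-1/2}.
\end{gather*}
The functions $\varphi^{-2}$ and $(\varphi'/\varphi)^2\varphi^{-2}\sim s^2t^{-2}\varphi^{-2}$ are regularly varying, with indices $2s$ and $2s-2$. Both indices exceed $-1$, so Karamata's theorem and \eqref{eq:Lambda} give $\Lambda(\tau)=O(1/\varphi(\tau))$. Lemma \ref{lem:upper} yields $\rho_n=O(m/\tau)$.

For the lower bound, use Lemma \ref{lem:alt} with $w=\epsilon\sin$, where $0<\epsilon\le1$ is so small that $C\epsilon\le\varepsilon_0$. By \eqref{eq:near} and Lemma \ref{lem:power}(ii), the power is eventually below $\beta$. Hence \eqref{eq:far} gives $\rho_n\ge(\epsilon\kappa_0+o(1))m/\tau$.

The function $(1+t^2)^{-r}$ is the characteristic function of the difference of two independent gamma variables with shape $r$ and scale $1$. So \eqref{eq:kgamma} is the characteristic function of a symmetric law with variance at most $2$. With $z=\frac12\log(1+t^2)$,
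\begin{gather*}
\varphi(t)=\gamma e^{-z}\int_0^1u^{\gamma-1}e^{-zu}\,\mathrm du\sim\frac{\Gamma(\gamma+1)}{t(\log t)^\gamma}\qquad(t\to\infty).
\end{gather*}
As $\gamma>1$, $\varphi$ is integrable, and the law has a continuous density $K_\gamma$. Moreover, $-t\varphi'(t)/\varphi(t)$ equals $t^2/(1+t^2)$ times the mean of $1+u$ under the weight $u^{\gamma-1}e^{-zu}$ on $[0,1]$, so it tends to $1$. The first part of the theorem applies with $s=1$ and $\tau\asymp N^{1/2}(\log N)^{-\gamma/2}$, which gives the stated order. \hfill$\square$

\subsection*{proof of theorem \ref{thm:exact}}
Put $t_n=(c_0^{-1}\log N)^{1/s}$, and note that $n^{-1/2}=m/N=o(m/t_n)$.

For the upper bound take $\tau=(1-\eta)t_n$. On $[0,(1+\eta)\tau]$ we have $1/\varphi\le N^{(1-\eta^2)^s+o(1)}$. The other factors in \eqref{eq:Lambda} are bounded by powers of $\log N$. Thus
\begin{gather*}
\Lambda(\tau)n^{-1/2}\le mN^{(1-\eta^2)^s-1+o(1)}=o(m/t_n).
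\end{gather*}
Lemma \ref{lem:upper} gives $\limsup\rho_nt_n/m\le\kappa/(1-\eta)$.

For the lower bound take $\tau=(1+\eta)t_n$ and
\begin{gather}\label{eq:fejer}
w(x)=2\sum_{l=1}^L\left(1-\frac l{L+1}\right)\frac{\sin(lx)}l.
\end{gather}
Then $1+w'$ is the Fej\'er kernel, so $w'\ge-1$. The function $w$ is a Fej\'er mean of the sawtooth $\pi-x$, $0<x<2\pi$. It is bounded by $\pi$ in absolute value, and converges to the sawtooth on $(0,2\pi)$ as $L\to\infty$. Therefore $|w|_d\to\kappa$.

For fixed $L$ and $1\le l\le L$ we have $N\varphi(l\tau)\le N^{1-(1+\eta)^s+o(1)}\to0$. By Lemmas \ref{lem:alt} and \ref{lem:power}(ii), the power at the resulting alternatives tends to $\alpha$. Hence $\liminf\rho_nt_n/m\ge|w|_d/(1+\eta)$. Letting $L\to\infty$ and $\eta\to0$ proves the theorem. The Gaussian kernel is the case $c_0=1/2$, $s=2$.

It remains to justify Remark \ref{rem:random}. Let $\phi_\lambda$ be the centred normal law with standard deviation $\lambda$. Using the bandwidth $\lambda h$ amounts to replacing $K$ by $\phi_\lambda$. For the alternatives just constructed and $\sigma=(\lambda^2-1)^{1/2}$,
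\begin{gather*}
G*\phi_\lambda-H=(G*K-H)*\phi_\sigma+(H*\phi_\sigma-H).
\end{gather*}
Both terms are $o(n^{-1/2})$ uniformly in $y$ and $\lambda\in[1,C]$, the second by \eqref{eq:reg} and Taylor's formula. The estimates in the proof of Lemma \ref{lem:power}(ii) hold for each sample and are also uniform in $\lambda\in[1,C]$. So the power still tends to $\alpha$ when $\lambda$ depends on the data. \hfill$\square$

\subsection*{proof of theorem \ref{thm:zero}}
The fixed number $\tau=\tau_0/(1+\eta)^2$ is admissible, and $n^{-1/2}=o(m)$. Lemma \ref{lem:upper} gives $\limsup\rho_n/m\le(1+\eta)^2\kappa/\tau_0$, and we let $\eta\to0$.

For the lower bound apply Lemma \ref{lem:alt} with $\tau=\tau_0$ and $w=\sin$, for which $|w|_d=\kappa_0$. The sum in \eqref{eq:near} vanishes, so the power tends to $\alpha$, and \eqref{eq:far} gives $\liminf\rho_n/m\ge\kappa_0/\tau_0$. If $\varphi$ vanishes at all positive multiples of $\tau_0$, the same argument applies to the polynomial \eqref{eq:fejer}. Letting $L\to\infty$ then gives $\liminf\rho_n/m\ge\kappa/\tau_0$. \hfill$\square$

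\end{document}
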